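# A Short Proof of the Centralized Performance Guarantee for Decentralized Gibbs Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the main theorem of Bermudez, Perlaza, and Esnaola on decentralized Gibbs algorithms is derived from the definition of a Gibbs measure in one chain of equalities. The theorem identifies the measure obtained when each client takes its predecessor's Gibbs measure as its reference. The proof multiplies the local densities and reads off the normalizing constant from the total mass, as in classical sequential Bayesian updating. It needs no auxiliary Gibbs measures, no inversion of Radon–Nikodym derivatives, and no evaluation of intermediate constants. It also covers σ-finite initial references for which the auxiliary measures of the original proof do not exist.

## I. Introduction

In decentralized learning, several clients seek the performance of training on their pooled data while keeping those data local. Bermudez, Perlaza, and Esnaola [1] study this problem for Gibbs algorithms, which solve empirical risk minimization with relative-entropy regularization (ERM-RER) [2]. Their main theorem gives a closed form for the measure obtained by passing Gibbs measures along a chain of clients. For suitable regularization factors, this measure is the centralized one. Their proof rests on a lemma that compares each client's Gibbs measure with a second one, built on the first client's reference. The proof of that lemma is deferred to [3].

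The agreement between sequential and batch updating has a long history. For likelihoods, it is the familiar property of Bayes' rule used, for instance, in [4]. For general losses, it is the coherence property of Bissiri, Holmes, and Walker [5], extended in [6, Theorem 2.1]. Multiplying weights first and normalizing last is also standard for exponential weights [7] and Feynman–Kac measures [8]. Within ERM-RER, Gibbs reference measures are considered in [2]. Nesting with real-valued objectives is treated for two measures in [9, Theorem 3] and for several in [10], which notes the connection with [5].

This paper shows that the classical device of normalizing last proves the theorem of [1] at full strength. The contribution is the removal of the auxiliary lemma and the results that accompany it, together with an integrability requirement that the lemma silently introduces. The device itself is not new: the proof is the measure-theoretic form of the Bayesian calculation usually written with proportionality signs.

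Sections II and III fix the setting and define Gibbs measures. Section IV states the theorem and deduces the centralized guarantee. Section V gives the proof and compares it with earlier ones, and Section VI contains closing remarks.

## II. Supervised Machine Learning

There are $K$ clients and a set of models $\mathcal M\subseteq\mathbb R^d$ with its Borel σ-field. A common set of models is implicit in [1], where one client's output is the next client's reference and all risks are evaluated at the same model.

Client $k$ has a set of data points $\mathcal Z_k=\mathcal X_k\times\mathcal Y_k$, a Borel measurable loss $\ell_k:\mathcal Z_k\times\mathcal M\to[0,+\infty)$, and a dataset

$$
z_k=\big((x_{k,1},y_{k,1}),\ldots,(x_{k,n_k},y_{k,n_k})\big)\in\mathcal Z_k^{n_k}.
$$

Its empirical risk at a model $\theta$ is

$$
\mathsf L_k(z_k,\theta)\triangleq\frac1{n_k}\sum_{i=1}^{n_k}\ell_k(x_{k,i},y_{k,i},\theta).\tag{1}
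$$

Concatenating $z_1,\ldots,z_K$ gives the aggregated dataset $z_0$, whose $n_0=\sum_{k=1}^K n_k$ points are written $(x_{0,i},y_{0,i})$. The datasets are arbitrary and remain fixed throughout.

## III. Gibbs Algorithms

A measure $P$ is said to have *density* $f$ with respect to a measure $Q$ if $f$ is nonnegative and measurable, and $P(\mathcal A)=\int_{\mathcal A}f\,\mathrm dQ$ for all measurable sets $\mathcal A$. As usual, this is the meaning of $\frac{\mathrm dP}{\mathrm dQ}=f$.

**Definition 1.** Let $Q_k$ be a σ-finite measure on $\mathcal M$, and let $\lambda_k>0$ be such that

$$
N_k\triangleq\int\exp\Big(-\frac1{\lambda_k}\mathsf L_k(z_k,\nu)\Big)\mathrm dQ_k(\nu)\in(0,+\infty).\tag{2}
$$

The $(\mathsf L_k,Q_k,\lambda_k)$-*Gibbs probability measure*, denoted by $P_k$, is the measure whose density with respect to $Q_k$ is

$$
g_k(\theta)\triangleq\frac1{N_k}\exp\Big(-\frac1{\lambda_k}\mathsf L_k(z_k,\theta)\Big).\tag{3}
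$$

In the notation of [1], $P_k$ is $P^{(Q_k,\lambda_k)}_{\Theta_k|Z_k=z_k}$ and $\log N_k$ is $\mathsf K_{k,Q_k,z_k}(-1/\lambda_k)$. There, (3) is prescribed on $\operatorname{supp}Q_k$. This defines the same measure, because the complement of the support is a null set. Condition (2) is imposed in [1] for all datasets, whereas here it is needed only for the given ones.

## IV. Main Result

This section recalls the protocol of [1] and states the two theorems obtained there.

### A. Communication Protocol

Client 1 starts from a given σ-finite measure $Q_1$. Every later client receives its predecessor's Gibbs measure and uses it as a reference:

$$
Q_{k+1}=P_k,\qquad k\in\{1,\ldots,K-1\}.\tag{4}
$$

The last measure $P_K$ is then relayed unchanged to the other clients.

Under (4), condition (2) restricts only client 1. For $k\geqslant2$, the measure $Q_k$ is a probability measure and the integrand lies in $(0,1]$.

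### B. Decentralized Algorithms

The following theorem describes the output of every client in terms of $Q_1$.

**Theorem 1** ([1, Theorem 1]). *Let $P_1,\ldots,P_K$ be the Gibbs probability measures of Definition 1, with references satisfying (4). Then, for all $k\in\{1,\ldots,K\}$ and all $\theta\in\operatorname{supp}Q_1$,*

$$
\frac{\mathrm dP_k}{\mathrm dQ_1}(\theta)=
\frac{\exp\Big(-\sum_{j=1}^k\frac1{\lambda_j}\mathsf L_j(z_j,\theta)\Big)}
{\displaystyle\int\exp\Big(-\sum_{j=1}^k\frac1{\lambda_j}\mathsf L_j(z_j,\nu)\Big)\mathrm dQ_1(\nu)},\tag{5}
$$

*and the denominator is positive and finite.*

*Proof:* See Section V-B. ∎

### C. Centralized Performance Guarantees

The centralized guarantee is the case of Theorem 1 in which all data points receive the same weight.

**Theorem 2** ([1, Section IV-C]). *In the setting of Theorem 1, suppose that $\ell_k=\ell$ and $\lambda_k=n_0\lambda_0/n_k$ for all $k$, for some loss $\ell$ and some $\lambda_0>0$. Then the centralized Gibbs probability measure $P_0$, given by*

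$$
\frac{\mathrm dP_0}{\mathrm dQ_1}(\theta)=
\frac{\exp\Big(-\frac1{n_0\lambda_0}\sum_{i=1}^{n_0}\ell(x_{0,i},y_{0,i},\theta)\Big)}
{\displaystyle\int\exp\Big(-\frac1{n_0\lambda_0}\sum_{i=1}^{n_0}\ell(x_{0,i},y_{0,i},\nu)\Big)\mathrm dQ_1(\nu)},\tag{6}
$$

*is well defined and equals $P_K$. That is, $\frac{\mathrm dP_K}{\mathrm dP_0}=1$.*

*Proof:* From (1) and the choice of the regularization factors,

$$
\sum_{j=1}^K\frac1{\lambda_j}\mathsf L_j(z_j,\theta)
=\frac1{n_0\lambda_0}\sum_{i=1}^{n_0}\ell(x_{0,i},y_{0,i},\theta).
$$

Hence, the right-hand side of (5) with $k=K$ is the right-hand side of (6). ∎

## V. Proof of Main Result

### A. Preliminaries

The only tool is the elementary rule for integrating against a density [11, Theorem 1.29].

**Lemma 1.** *If $P$ has density $f$ with respect to $Q$, then $\int h\,\mathrm dP=\int hf\,\mathrm dQ$ for every nonnegative measurable function $h$.*

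*Proof:* For indicator functions, this is the definition of a density. It extends to simple functions by linearity, and to all $h$ by monotone convergence. ∎

### B. Proof of Theorem 1

For every measurable set $\mathcal A\subseteq\mathcal M$,

$$
\begin{aligned}
P_k(\mathcal A)&=\int_{\mathcal A}g_k\,\mathrm dQ_k
=\int_{\mathcal A}g_kg_{k-1}\cdots g_1\,\mathrm dQ_1\\
&=\frac1{N_1\cdots N_k}\int_{\mathcal A}\exp\Big(-\sum_{j=1}^k\frac1{\lambda_j}\mathsf L_j(z_j,\theta)\Big)\mathrm dQ_1(\theta),
\end{aligned}\tag{7}
$$

where the first and third equalities follow from Definition 1. The second follows from Lemma 1, applied for $j=k-1,\ldots,1$, since $Q_{j+1}=P_j$ has density $g_j$ with respect to $Q_j$.

Take $\mathcal A=\mathcal M$. Since $P_k(\mathcal M)=1$, the denominator in (5) equals $N_1\cdots N_k$, which is positive and finite. With this value, (7) is the assertion (5). ∎

*Remark.* A Radon–Nikodym derivative is determined only up to null sets. The proof shows that the right-hand side of (5) equals the product of the prescribed densities $g_1,\ldots,g_k$ at every $\theta\in\mathcal M$. Thus, for this version of the derivative, (5) has no exceptional points.

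### C. Comparison with Earlier Proofs

A product of successive densities also appears in [1, Section V-B], through the chain rule, which plays the role of Lemma 1. That proof additionally uses:

1. the auxiliary $(\mathsf L_k,Q_1,\lambda_k)$-Gibbs measures;
2. the lemma of [1, Section V-A], which relates them to the measures $P_k$ through constants $C_k$, each built from three integrals;
3. the mutual absolute continuity of a Gibbs measure and its reference [2, Lemma 3];
4. the inversion of $\frac{\mathrm dQ_1}{\mathrm dQ_k}$; and
5. the explicit cancellation of the resulting integrals.

In Section V-B, the equality $P_k(\mathcal M)=1$ replaces all five. The following example shows that dropping the auxiliary measures also widens the scope of the argument.

**Example 1.** Let $Q_1$ be the Lebesgue measure on $\mathcal M=\mathbb R$, let the labels be real, and let $\ell(x,y,\theta)=\log(1+|y-\theta|)$. Take $K=2$, $n_1=2$, $n_2=1$, and $\lambda_0=1/3$, so that Theorem 2 prescribes $\lambda_1=1/2$ and $\lambda_2=1$. For all datasets,

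$$
N_1=\int_{\mathbb R}\frac{\mathrm d\theta}{(1+|y_{1,1}-\theta|)(1+|y_{1,2}-\theta|)}\in(0,+\infty),
$$

and thus both theorems apply. However,

$$
\int\exp\Big(-\frac1{\lambda_2}\mathsf L_2(z_2,\theta)\Big)\mathrm dQ_1(\theta)
=\int_{\mathbb R}\frac{\mathrm d\theta}{1+|y_{2,1}-\theta|}=+\infty.
$$

Hence, the $(\mathsf L_2,Q_1,\lambda_2)$-Gibbs measure does not exist, and the constant $C_2$ of [1] is infinite. This obstruction cannot occur when $Q_1$ is a probability measure.

Another route to Theorem 1 is to establish the two-step identity of [5], [6], [9] and then induct on the number of clients. That route identifies a normalized Gibbs measure at every step. In (7), only Lemma 1 is iterated, and a normalizing constant is identified once. The gain over this route is modest, and none is claimed over the informal proportionality calculation that (7) makes exact. The proofs in [3] and the deferred proofs of [6], [9], and [10] were not examined for this comparison.

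## VI. Conclusions and Final Remarks

The closed form for nested Gibbs measures, and with it the centralized guarantee, follows from two facts: successive densities multiply, and a probability measure has mass one. Little is left to remove. The second fact is part of the definition. The first is essentially contained in the conclusion, since for $k=2$ the theorem says that $P_2$ has a density proportional to $g_1g_2$ with respect to $Q_1$.

The proof in Section V-B uses neither the signs of the losses and regularization factors nor the Euclidean structure of $\mathcal M$. It therefore gives the density (5) on any measurable space, for real-valued objectives and nonzero regularization factors, provided that (2) holds at each step. In particular, the same lines prove the nesting formula of [9, Theorem 3] for any number of measures.
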